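\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}
\newtheorem{Assumption}{Assumption}
\newtheorem{Lemma}{Lemma}
\newtheorem{Remark}{Remark}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\eps{\varepsilon}
\def\Rc{\mathcal{R}}
\def\Tc{\mathcal{T}}
\def\Ec{\mathcal{E}}
\def\Ac{\mathcal{A}}
\def\dd{\mathfrak{d}}
\DeclareMathOperator{\Err}{Err}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}

\title{Adversarial Training with Projection: Sharp Error Bounds for its Continuous-time Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gu, Guo and Li showed that a stochastic differential equation approximates adversarial training to weak order two, provided the attack is unprojected and its strength is of the order of the learning rate $\eta$. This paper treats projected attacks of any bounded strength $\eps$ on bounded data, for which the update is only Lipschitz. From every initial point the weak error is $O(\eta(\eta+\eps)(1+\eps\log^3(1/\eta)))$. For a fixed attack, a finite training set and an analytic loss, almost every initial point gives order $3/2$ at all times and order two at all but finitely many times. For stochastic gradient descent with H\"older regularity $s\in(1,3]$, the order is $(1+s)/2$. The noise may be degenerate. Examples show that none of these powers can be improved by a model built from the mean and covariance of the update.
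\end{abstract}

\section{Introduction}

A small, deliberately chosen change of an input can reverse the prediction of a trained model \cite{Szegedy}. The standard remedy is adversarial training \cite{Madry}. Before each descent step of the learner, an attacker takes $K$ ascent steps of size $\eta_I$ on the inputs, projecting onto a constraint set $\Delta$ after each one.

Gu, Guo and Li \cite{GGL} gave a continuous-time description of this procedure. Their main theorem states that a stochastic differential equation (SDE) reproduces the law of the iterates on a finite horizon with weak error $O(\eta^2)$, where $\eta$ is the learner's step size. The theorem has two restrictions. The projection is replaced by a smooth penalty. Moreover, $K$ is fixed and $\eta_I=\eta$, so the \emph{attack strength}
$$\eps:=K\eta_I$$
vanishes with the learning rate. In practice the attack is meant to reach the boundary of $\Delta$, whatever the learning rate. The projection then creates kinks in the update, and the usual proof, which needs three derivatives of the drift, does not apply.

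This raises three questions. How accurate is the SDE for the projected algorithm? Can order two survive an attack of fixed strength? And how does the order depend on the smoothness of the loss?

\paragraph{Our work}
We use an SDE whose coefficients contain no derivative of the update, and we make no ellipticity assumption.
\begin{itemize}
\item For every closed convex $\Delta\ni0$ and every initial point, the weak error is
$$O\big(\eta(\eta+\eps)(1+\eps\log^3(1/\eta))\big),$$
uniformly in $K$, $\eta_I$ and $\Delta$ for bounded $\eps$ (Theorem \ref{thm:adv}). In the regime $\eps=O(\eta)$ of \cite{GGL} this is order two, now with the projection.
\item For a fixed attack in an $\ell_1$, $\ell_2$ or $\ell_\infty$ ball, a finite training set and an analytic loss, almost every initial point does better. The error is $O(\eta^{3/2})$ at all times and $O(\eta^2)$ away from finitely many times (Theorem \ref{thm:generic}).
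\item For stochastic gradient descent (SGD), if the mean gradient and the test function have H\"older regularity $s\in(1,3]$, the order is $(1+s)/2$. Lipschitz continuity alone gives $O(\eta\log^3(1/\eta))$ (Theorem \ref{thm:general}).
\item The terms $\eta\eps$, $\eta^{3/2}$ and $\eta^{(1+s)/2}$ are unavoidable for every model determined by the mean and covariance of the update (Theorem \ref{thm:lower}).
\end{itemize}
We assume bounded data. This covers every finite training set, but \cite{GGL} also allow some unbounded distributions. Discontinuous updates, such as those from sign attacks, are not covered. We do not know whether the logarithm is needed for fixed $\eps$ or for $s=1$.

\paragraph{Related works}
Weak approximation of SGD by SDEs was developed by Li, Tai and E \cite{LTE17,LTE19}. In our notation, \cite{LTE19} gives order one at $s=2$ and order two at $s=3$; we claim no novelty for the latter case. Extensions for smooth drifts include long horizons \cite{Feng,BDE} and Hilbert spaces \cite{Cerrai}, and \cite{CSX} gives Wasserstein bounds under smoothness and nondegeneracy conditions. For merely Lipschitz gradients, \cite{FDD} proves a mean-square bound which, for a fixed non-Gaussian noise, has order $1/2$ up to a logarithm. That paper suggests that the SDE may then be no better than the gradient flow. At the level of laws, Theorem \ref{thm:general} gains half an order at $s=2$, and also at $s=1$ up to logarithms. The nonsmoothness of adversarial losses is studied in \cite{Kanai}, and a high-dimensional limit of $\ell_2$-adversarial training in \cite{Sabelli}.

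Our main tool is a normal approximation for functionals of a random walk (Lemma \ref{lem:clt}). Its proof uses Stein's exchangeable pairs with Gaussian interpolation, following Bonis \cite{Bonis}. For Lipschitz functions of the endpoint alone, logarithm-free bounds are known: see \cite{Bonis} for identity covariance and \cite{Fang} for general covariance. Couplings of whole paths \cite{KMT,Fang} lose logarithms. We need a bound in which the logarithm is multiplied by the sensitivity of the functional to the intermediate positions. The expansion used for Theorem \ref{thm:generic} is a piecewise smooth version of those in \cite{TT,Feng}.

\paragraph{Organization}
Section \ref{sec:setting} describes the algorithm. Section \ref{sec:approx} constructs the SDE and states the error bounds. Section \ref{sec:sharp} gives the lower bounds, and Section \ref{sec:proof} contains the proofs.

\paragraph{Notations}
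\begin{itemize}
\item $|\cdot|$ is the Euclidean or Frobenius norm, $\|\cdot\|_{L^k}$ is the $L^k$ norm of a random variable, and $z_+=\max(z,0)$.
\item For $s=k+\alpha$ with $k$ an integer and $0<\alpha\le1$, $\Lambda^s$ is the class of $C^k$ maps whose $k$-th derivatives are locally $\alpha$-H\"older. Thus $\Lambda^1$ means locally Lipschitz, and $\Lambda^3$ contains $C^3$.
\item $T>0$ is a fixed horizon, $N=\lfloor T/\eta\rfloor$ unless stated otherwise, and $\ell=\log^3(1/\eta)$.
\item $C$ and $c$ are positive constants independent of $\eta$. All estimates are for $\eta$ below a threshold that depends on the same quantities as $C$.
\end{itemize}

\section{Problem Setting}\label{sec:setting}

Let $L:\R^p\times\R^d\to\R$ be the loss, $R:\R^d\to\R$ a penalty with weight $\lambda\ge0$, and $\Pi_\Delta$ the Euclidean projection onto $\Delta\subset\R^d$. A mini-batch $\xi=(x_1,\dots,x_B)$ consists of independent samples from a distribution $\P_x$. Given $\theta$ and $\xi$, the attacker starts from $\delta_0=0$ and computes
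\begin{equation}\label{eq:attack}
\delta_k=\Pi_\Delta\Big(\delta_{k-1}+\frac{\eta_I}{B}\sum_{j=1}^B\nabla_xL(\theta,x_j+\delta_{k-1})-\eta_I\lambda\nabla R(\delta_{k-1})\Big),\qquad k=1,\dots,K.
\end{equation}
With independent mini-batches $\xi_1,\xi_2,\dots$ and a deterministic $\theta_0$, the learner runs
\begin{equation}\label{eq:chain}
\theta_{n+1}=\theta_n+\eta F(\theta_n,\xi_{n+1}),
\end{equation}
where
\begin{equation}\label{eq:F}
F(\theta,\xi)=-\frac1B\sum_{j=1}^B\nabla_\theta L\big(\theta,x_j+\delta_K(\theta,\xi)\big).
\end{equation}
The choice $\lambda=0$ gives the projected Algorithm 1 of \cite{GGL}. The choice $\Delta=\R^d$ gives their Algorithm 2, which is the one their theorem treats. The choice $K=0$ gives SGD. Our proofs are unchanged if each sample receives its own perturbation.

\section{Continuous-time Approximation}\label{sec:approx}

\paragraph{Notation}
Put
$$g(\theta)=\E L(\theta,x),\qquad b(\theta)=\E F(\theta,\xi),\qquad \Sigma(\theta)=\Cov F(\theta,\xi),\qquad\sigma=\Sigma^{1/2}.$$
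Let $\phi_t$ be the flow of $\dot\theta=b(\theta)$.

\paragraph{Assumptions}
The results on adversarial training use the following conditions.

\begin{Assumption}\label{ass:L}
The data, the loss and the attack satisfy the following.
\begin{enumerate}
\item $\P_x$ has bounded support, and $\Delta$ is closed, convex and contains $0$.
\item $L$ and $R$ are $C^1$, the mixed derivative $\nabla_{x\theta}L$ exists, and $\nabla L$, $\nabla_{x\theta}L$ and $\nabla R$ are locally Lipschitz.
\item For some $M$, we have $\eps\le M$ and $\max_k|\delta_k(\theta,\xi)|+|F(\theta,\xi)|\le M(1+|\theta|)$ for all $\theta,\xi$.
\end{enumerate}
\end{Assumption}

For bounded $\eps$, the growth condition follows from Gronwall's inequality whenever $\nabla L$ and $\nabla R$ grow at most linearly. An example is logistic regression with a quadratic penalty.

\subsection{First Step: Regularity of the Discrete-time Update}

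Most of the argument applies to any recursion \eqref{eq:chain} with i.i.d.\ $\xi_n$ whose field satisfies the next condition.

\begin{Assumption}\label{ass:F}
$|F(\theta,\xi)|\le M(1+|\theta|)$, and on each ball $F(\cdot,\xi)$ is Lipschitz uniformly in $\xi$. The field may depend on $\eta$, provided these bounds do not.
\end{Assumption}

\begin{Lemma}\label{lem:field}
Under Assumption \ref{ass:L}, the field \eqref{eq:F} satisfies Assumption \ref{ass:F}. Moreover $b=-\nabla g+r$, where $\sup|r|+\Lip(r)\le C\eps$ on each ball. The constants depend on $K,\eta_I,\Delta,B$ only through $M$.
\end{Lemma}

Thus the attack adds to the drift a term whose Lipschitz norm is $O(\eps)$. This term need not be differentiable, even when $L$ is a polynomial.

\subsection{Second Step: The SDE and its One-step Increments}

The classical second-order drift $b-\frac\eta2(\nabla b)b$ is discontinuous at a kink. We replace the derivative by a backward half step:
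\begin{equation}\label{eq:sde}
d\Theta_t=b\Big(\Theta_t-\frac\eta2\,b(\Theta_t)\Big)dt+\sqrt\eta\,\sigma(\Theta_t)\,dW_t,\qquad\Theta_0=\theta_0 .
\end{equation}
The Araki--Yamagami inequality \cite{AY} states that
$$\|(A^*A)^{1/2}-(A'^*A')^{1/2}\|_{HS}\le\sqrt2\,\|A-A'\|_{HS}$$
for Hilbert--Schmidt operators $A,A'$. Applied to the operators $v\mapsto v\cdot(F(\theta,\cdot)-b(\theta))$ from $\R^p$ to $L^2$, it shows that $\sigma$ is Lipschitz wherever $F$ is. Under Assumption \ref{ass:F}, the coefficients of \eqref{eq:sde} are therefore locally Lipschitz with linear growth. So there is a unique solution, and its moments on $[0,T]$ are bounded uniformly in $\eta$.

We treat the algorithm and the SDE together. Let $X_n$ denote either $\theta_n$ or $\Theta_{n\eta}$, and accordingly put
$$\zeta_{n+1}(x)=F(x,\xi_{n+1})-b(x)\qquad\text{or}\qquad\zeta_{n+1}(x)=\eta^{-1/2}\sigma(x)(W_{(n+1)\eta}-W_{n\eta}).$$

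\begin{Lemma}\label{lem:step}
Suppose that $F(\cdot,\xi)$ is bounded and Lipschitz on $\R^p$, uniformly in $\xi$. Given $X_n=x$, the increment $D=X_{n+1}-X_n$ satisfies, for every $k\ge1$,
\begin{equation}\label{eq:stepa}
\|D-\eta b(x)-\eta\zeta_{n+1}(x)\|_{L^k}\le C_k\eta^2 .
\end{equation}
In particular $\|D\|_{L^k}\le C_k\eta$ and $\Cov D=\eta^2\Sigma(x)+O(\eta^3)$. Moreover, there are random vectors $U_t$ with $\|U_t\|_{L^k}\le C_k\eta$ such that, for every matrix $A$,
\begin{equation}\label{eq:stepb}
|\E D-\eta b(x)|\le C(1+|A|)\eta^3+\int_0^\eta\E\big|b(x+U_t)-b(x)-AU_t\big|\,dt .
\end{equation}
\end{Lemma}

\subsection{Third Step: Error Bound from Every Initial Point}

The quantity to be estimated is
$$\Err_n(f)=\big|\E f(\theta_n)-\E f(\Theta_{n\eta})\big| .$$
The backward Kolmogorov equation has too few bounded derivatives for one-step errors to be summed in the usual way. We use the following normal approximation instead.

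\begin{Lemma}\label{lem:clt}
Let $N\ge1$, and let $S=(S_1,\dots,S_N)$ be the partial sums of independent centered random vectors in $\R^p$ of norm at most $M$. Let $G$ be the centered Gaussian sequence with the same covariance as $S$. Take weights $w_m\ge0$ with $w_N=1$ and $\kappa:=\sum_{m<N}w_m\le M$, and set
$$\|y\|=\sum_{m=1}^Nw_m|y_m|,\qquad\omega(y)=\big(1+N^{-1/2}\max_m|y_m|\big)^4 .$$
If $|\Psi(y)-\Psi(y')|\le(\omega(y)+\omega(y'))\|y-y'\|$ for all $y,y'\in(\R^p)^N$, then
$$|\E\Psi(S)-\E\Psi(G)|\le C(p,M)\big(1+\kappa\log^3(2N)\big).$$
\end{Lemma}

Define the noiseless iterates by $\bar\theta_0=\theta_0$ and $\bar\theta_{n+1}=\bar\theta_n+\eta b(\bar\theta_n)$. Both processes fluctuate around them on the scale $\sqrt\eta$. We measure a locally Lipschitz map $\varphi$ on that scale by
$$[\varphi]=\operatorname*{ess\,sup}_z\frac{|\nabla\varphi(z)|}{\varpi(z)},\qquad\varpi(z)=\Big(1+\frac{|z|}{\sqrt\eta}\Big)^2 .$$
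The next lemma bounds the error by the distance of the drift and the test function from quadratic polynomials in this seminorm.

\begin{Lemma}\label{lem:main}
In the setting of Lemma \ref{lem:step}, put $\beta_n(z)=b(\bar\theta_n+z)-b(\bar\theta_n)$. Let $P_0,\dots,P_{N-1}$ and $Q$ be polynomial maps of degree at most two with coefficients bounded by $M'$. Suppose that $P_n(0)=0$ and $[\beta_n-P_n]\le\kappa_n\le M'$, and let $\bar\kappa=\eta\sum_{n<N}\kappa_n$. Then, for $n\le N$,
$$\Err_n(f)\le C\eta\,(1+\bar\kappa\ell)\,\big(\eta+\bar\kappa+[f(\bar\theta_n+\cdot)-Q]\big).$$
Here $C$ depends only on $p$, $T$, $M'$ and the bounds on $F$.
\end{Lemma}

\begin{Theorem}[Approximation]\label{thm:adv}
Let Assumption \ref{ass:L} hold and let $\nabla g\in\Lambda^3$. For every $\theta_0$ and every $f\in\Lambda^3$ of polynomial growth,
$$\max_{0\le n\le N}\Err_n(f)\le C\,\eta\,(\eta+\eps)\,\big(1+\eps\log^3(1/\eta)\big).$$
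The constant $C$ does not depend on $\eta$, and depends on $K,\eta_I,\Delta,B$ only through $M$.
\end{Theorem}

By Lemma \ref{lem:field}, this is the case $s=3$, $b^\circ=-\nabla g$ of a statement about general recursions.

\begin{Theorem}[Order and regularity]\label{thm:general}
Let Assumption \ref{ass:F} hold, and let $1\le s\le3$ and $0\le\eps\le M$. Suppose that $b=b^\circ+r$, where on each ball the $\Lambda^s$ norm of $b^\circ$ is $O(1)$ and $\sup|r|+\Lip(r)=O(\eps)$. Put $\kappa=\eta^{(s-1)/2}+\eps$. For every $\theta_0$ and every $f\in\Lambda^s$ of polynomial growth,
$$\max_{0\le n\le N}\Err_n(f)\le C\,\eta\,\kappa\,\big(1+\kappa\log^3(1/\eta)\big).$$
The constant depends on $F$ only through the stated bounds. In particular, for $r=0$ the error is $O(\eta^{(1+s)/2})$ if $s>1$, and $O(\eta\log^3(1/\eta))$ if $s=1$.
\end{Theorem}

\begin{Remark}
Lemma \ref{lem:step}, and with it every proof below, remains valid if the drift of \eqref{eq:sde} is changed by $O(\eta^2)$ and $\sigma$ by $O(\eta)$ on bounded sets, with local Lipschitz continuity and uniform linear growth preserved. In the setting of \cite{GGL}, the drift of \eqref{eq:sde} is
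$$-\nabla g-\frac{K\eta}{2}\nabla_\theta\,\E\Big|\frac1B\sum_{j=1}^B\nabla_xL(\theta,x_j)\Big|^2-\frac\eta4\nabla|\nabla g|^2+O(\eta^2),$$
and $\sigma=(B^{-1}\Cov\nabla_\theta L)^{1/2}+O(\eta)$. Their SDE is such a modification. So under Assumption \ref{ass:L}, their $O(\eta^2)$ bound is the case $\Delta=\R^d$, $\eps=K\eta$ of Theorem \ref{thm:adv}.
\end{Remark}

\subsection{Order Two at a Fixed Attack Strength}

For fixed $\eps$, Theorem \ref{thm:adv} gives order one up to logarithms. This loss occurs when the iterates stay near a kink. Most trajectories instead cross the kinks at positive speed.

Call a continuous map \emph{piecewise analytic} if each point has a neighborhood carrying finitely many real-analytic maps such that, at every point of the neighborhood, the map agrees with one of them.

\begin{Theorem}[Fixed attack]\label{thm:generic}
Let Assumption \ref{ass:L} hold with $K,\eta_I,\Delta,B$ fixed. Suppose that $\P_x$ has finite support, that $\nabla L$ and $\nabla R$ are piecewise analytic, and that $\Delta$ is a polytope or a Euclidean ball. For Lebesgue-almost every $\theta_0$ there is a finite set $\Tc\subset(0,T]$ such that, for every $f\in\Lambda^3$ of polynomial growth and every $\gamma>0$,
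\begin{align}
\max_{0\le n\le N}\Err_n(f)&\le C\eta^{3/2},\label{eq:32}\\
\max_{0\le n\le N,\ \operatorname{dist}(n\eta,\Tc)\ge\gamma}\Err_n(f)&\le C_\gamma\eta^2 .\label{eq:2}
\end{align}
The constants may depend on $\theta_0$.
\end{Theorem}

The set $\Tc$ consists of the times at which $\phi_t(\theta_0)$ crosses a kink of the update.

\section{Sharpness through Examples}\label{sec:sharp}

Take $p=d=B=1$ and $\lambda=0$. Let $\theta^+_n$ and $\theta_n^-$ be the iterates for uniform sampling from the training sets $(-2,1,1)$ and $(2,-1,-1)$, respectively. In all the examples below, $F(\theta,x)=b(\theta)-x$ with the same $b$ for both sets, and $\Sigma=2$.

A model determined by $(b,\Sigma,\eta,\theta_0)$ makes the same prediction for both sets. On one of them, its error is therefore at least half the gap between the two algorithms. For instance, $L=\theta x$, $K=0$, $\theta_0=0$ and $\eta=1/N$ give $\E(\theta_N^\pm)^3=\pm2\eta^2$, so no such model has order above two. The other rates are already attained by $f(\theta)=\theta$.

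\begin{Theorem}[Lower bounds]\label{thm:lower}
There are $\eps_0,c>0$ such that the following hold for all large $N$.
\begin{enumerate}
\item Let $L=\theta x$, $\theta_0=0$, $\eta=1/N$, $K\eta_I=\eps\le\eps_0$ and $\Delta=[-\eps\sqrt\eta,\eps\sqrt\eta]$. Then
$$\E\theta_N^+-\E\theta_N^-\ge c\,\eta\eps .$$
\item Let $1\le s\le3$, $K=0$, $\theta_0=0$, $\eta=1/N$ and $L=\theta x-\eps_0\eta^{(1+s)/2}\cos(\theta/\sqrt\eta)$. Then $b$ is bounded in $\Lambda^s$ uniformly in $\eta$, and
$$\E\theta_N^+-\E\theta_N^-\ge c\,\eta^{(1+s)/2}.$$
\item Let $L=\theta x$, $K\eta_I=1$ and $\Delta=[-1,1]$. Fix any $t_1\in(0,1)$, and let $\theta_0=-1-t_1$ and $\eta=t_1/N$. Then, as $N\to\infty$,
$$\E\theta_N^+-\E\theta_N^-=-\frac{\sqrt{t_1}}{3\sqrt\pi}\,\eta^{3/2}+o(\eta^{3/2}).$$
\end{enumerate}
\end{Theorem}

The first two families depend on $\eta$, but they stay within the classes over which the constants of Theorems \ref{thm:adv} and \ref{thm:general} are uniform. Hence Theorem \ref{thm:adv} has the exact worst-case rate when $\eps\le1/\ell$, and so does Theorem \ref{thm:general} when $r=0$ and $s>1$. For larger $\eps$, and for $s=1$, they are within a factor $\ell$ of it.

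The third example is a single problem with an open set of initial points. It shows that \eqref{eq:32} is sharp and that the times $\Tc$ must be excluded in \eqref{eq:2}.

\section{Proofs of Key Results}\label{sec:proof}

\paragraph{Proof of Lemma \ref{lem:field}}
Let $\theta$ range over a ball. By Assumption \ref{ass:L}, all $\delta_k$ lie in a fixed ball, on which the ascent direction in \eqref{eq:attack} is bounded and Lipschitz in $(\theta,\delta)$. Since $\Pi_\Delta$ is nonexpansive and fixes $0$,
$$|\delta_k|\le|\delta_{k-1}|+C\eta_I,\qquad\Lip(\delta_k)\le(1+C\eta_I)\Lip(\delta_{k-1})+C\eta_I .$$
As $K\eta_I\le M$, this gives $|\delta_K|+\Lip(\delta_K)\le C\eps$. Both claims now follow from
$$\nabla_\theta L(\theta,x+\delta_K)-\nabla_\theta L(\theta,x)=\int_0^1\nabla_{x\theta}L(\theta,x+u\delta_K)\,\delta_K\,du .$$

\paragraph{Proof of Lemma \ref{lem:step}}
For the algorithm, the left sides of \eqref{eq:stepa} and \eqref{eq:stepb} vanish. For the SDE started at $x$, the Burkholder--Davis--Gundy (BDG) inequality gives $\|\Theta_t-x\|_{L^k}\le C_k\eta$ for $t\le\eta$. Put $U_t=\Theta_t-x-\frac\eta2b(\Theta_t)$, so that $\|U_t\|_{L^k}\le C_k\eta$. Then
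$$D-\eta b(x)-\sqrt\eta\,\sigma(x)W_\eta=\int_0^\eta\big(b(x+U_t)-b(x)\big)dt+\sqrt\eta\int_0^\eta\big(\sigma(\Theta_t)-\sigma(x)\big)dW_t ,$$
and both integrals are $O(\eta^2)$ in $L^k$. This proves \eqref{eq:stepa}. Also $\E U_t=(t-\eta/2)b(x)+O(\eta^2)$, so $\int_0^\eta\E U_t\,dt=O(\eta^3)$. Taking expectations in the display gives \eqref{eq:stepb}.

\paragraph{Proof of Lemma \ref{lem:clt}}
Write $\zeta_n$ for the summands and $V_n=\Cov\zeta_n$. Add to each $\zeta_n$ an independent vector of independent signs divided by $N$, and add the corresponding Gaussian vector to each increment of $G$. This changes both expectations by $O(1)$. Next replace each $w_m$ by $\max(w_m,N^{-2})$. This preserves the hypothesis on $\Psi$ and raises $\kappa$ by at most $1/N$. We may therefore assume $V_n\succeq N^{-2}I$ and $w_m\ge N^{-2}$.

Give $(\R^p)^N$ the inner product $\langle y,y'\rangle=\sum_mw_m\,y_m\cdot y_m'$, with norm $|\cdot|_w$. Note that $\|y\|\le C|y|_w$. The covariance operator $\Gamma y=\E[\langle S,y\rangle S]$ is given by
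\begin{equation}\label{eq:Gamma}
(\Gamma y)_m=\sum_{k\le m}V_k\alpha_k,\qquad\alpha_k=\sum_{l\ge k}w_ly_l .
\end{equation}
Since $w_my_m=\alpha_m-\alpha_{m+1}$, we have $\langle y,\Gamma y\rangle\ge N^{-2}\sum_k|\alpha_k|^2\ge\frac14N^{-4}|y|_w^2$. Hence
$$\Tr\Gamma\le CN,\qquad\Tr\Gamma^{-1}\le CN^5 .$$
Put $|y|_*=\langle y,\Gamma^{-1}y\rangle^{1/2}$. Each coordinate of $S$ has variance $O(N)$, so Cauchy--Schwarz gives
\begin{equation}\label{eq:sup}
\max_m|y_m|\le C\sqrt N\,|y|_* .
\end{equation}
Let $\zeta_n'$ be independent copies of the $\zeta_n$, and let $D_n$ be the path $m\mapsto(\zeta_n'-\zeta_n)1_{m\ge n}$. Then $\sum_n\E D_n^{\otimes2}=2\Gamma$. Define
$$\Rc_t=(I+t\Gamma)^{-1},\qquad\Ac=\sum_{j\in\mathbb Z}2^j\sum_{n=1}^N\E\|\Rc_{2^j}D_n\|^2 .$$
We prove that $\Ac\le C(1+\kappa\log^3(2N))$, and then that the error is at most $C(\sqrt\Ac+\Ac)$.

\emph{Step 1: the bound on $\Ac$.} For every deterministic path $e$,
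\begin{equation}\label{eq:res}
t\sum_n\E\langle\Rc_tD_n,e\rangle^2=2\langle e,t\Gamma\Rc_t^2e\rangle\le\tfrac12|e|_w^2 .
\end{equation}
For $\mu>0$ we have $\sum_j2^j\mu/(1+2^j\mu)^2\le4$. So the left side of \eqref{eq:res}, summed over all $t=2^j$, is at most $8|e|_w^2$. Take for $e$ the $p$ coordinate vectors at time $N$. It follows that the endpoint part $|y_N|$ of the norm contributes $O(1)$ to $\Ac$.

It remains to treat $\|y\|'=\sum_{m<N}w_m|y_m|$. Fix $t$ and an interval $I\subset\{1,\dots,N-1\}$. The path $y=\Rc_tD_n$ solves $y+t\Gamma y=D_n$. By \eqref{eq:Gamma},
$$\alpha_m=\alpha_{m-1}-w_{m-1}y_{m-1},\qquad y_m=y_{m-1}-tV_m\alpha_m\qquad(m\ge2,\ m\ne n).$$
Thus, for all $n\notin I$, the restriction of $\Rc_tD_n$ to $I$ lies in one deterministic subspace of dimension at most $2p$. If $I$ is a singleton, this is true for every $n$.

By Auerbach's lemma, this subspace has a basis of $\|\cdot\|$-unit vectors whose coordinate functionals have norm one. Extend these functionals by Hahn--Banach. We obtain paths $e_1,\dots,e_{2p}$, supported in $I$ and with entries of norm at most one, such that $\|y1_I\|\le\sum_i|\langle y,e_i\rangle|$ on the subspace. Now \eqref{eq:res} gives
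$$t\sum_n\E\|1_I\Rc_tD_n\|^2\le2p^2\sum_{m\in I}w_m ,$$
where the sum is over $n\notin I$, or over all $n$ when $I$ is a singleton.

Let $m_0=\lceil\log_2N\rceil$. For each $n$, the set $\{1,\dots,2^{m_0}\}$ is the disjoint union of $\{n\}$ and $m_0$ dyadic intervals not containing $n$. Intersect these with $\{1,\dots,N-1\}$, apply Cauchy--Schwarz, and sum over the $m_0+1$ dyadic generations, as in the Rademacher--Menshov argument. This yields
$$t\sum_n\E(\|\Rc_tD_n\|')^2\le2p^2(m_0+1)^2\kappa .$$
We use this for the $O(\log 2N)$ values $t=2^j\in[N^{-1},N^5]$. For the other values, we use $(\|y\|')^2\le\kappa|y|_w^2$ and
$$t\sum_n\E|\Rc_tD_n|_w^2=2t\Tr(\Gamma\Rc_t^2)\le C\min(tN,N^5/t),$$
which has a bounded sum over those values. The bound on $\Ac$ follows.

\emph{Step 2: interpolation.} Take $G$ independent of everything else. For $0<\tau<1$ put
$$h(\tau)=\E\Psi(\sqrt{1-\tau}\,S+\sqrt\tau\,G),\qquad\psi(x)=\frac{\E\Psi(\sqrt{1-\tau}\,x+\sqrt\tau\,G)}{1-\tau}.$$
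Place one derivative on $\Psi$ and the others on the Gaussian density. By Cauchy--Schwarz,
\begin{equation}\label{eq:der}
\big|\nabla^k\psi(x)[a,v_1,\dots,v_{k-1}]\big|\le C\omega(x)\,\|a\|\prod_{i<k}\frac{|v_i|_*}{\sqrt\tau},\qquad2\le k\le5 .
\end{equation}
Gaussian integration by parts gives
$$2h'(\tau)=\E\big[\Tr(\Gamma\nabla^2\psi(S))-\nabla\psi(S)[S]\big].$$
Exchanging $\zeta_n$ and $\zeta_n'$ maps $(S,D_n)$ to $(S+D_n,-D_n)$. Together with $\E\zeta_n'=0$, this gives
\begin{gather*}
\E\nabla\psi(S)[S]=\frac12\sum_n\E\int_0^1\nabla^2\psi(S+uD_n)[D_n,D_n]\,du,\\
\E\nabla^2\psi(S)[D_n,D_n]=\E\nabla^2\psi(S+D_n)[D_n,D_n].
\end{gather*}
For $k(u)=\nabla^2\psi(x+uv)[v,v]$, define the trapezoid error
$$\Ec(x,v)=\frac{k(0)+k(1)}2-\int_0^1k(u)\,du=\frac12\int_0^1u(1-u)k''(u)\,du .$$
With $H=\sum_n(\E D_n^{\otimes2}-D_n^{\otimes2})$, we obtain
\begin{equation}\label{eq:split}
4h'(\tau)=\E\Tr\big(H\nabla^2\psi(S)\big)+\sum_n\E\,\Ec(S,D_n).
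\end{equation}
In estimating both terms we use that the entries of $D_n$ are bounded, so that
\begin{equation}\label{eq:bdd}
\langle D_n,\Rc_tD_n\rangle\le C\|\Rc_tD_n\| .
\end{equation}

\emph{Step 3: the first term of \eqref{eq:split}.} Work in an orthonormal eigenbasis of $\Gamma$, with eigenvalues $\mu_i$. Put $\Xi_{il}=H_{il}/(\mu_i+\mu_l)$, so that $H=\Xi\Gamma+\Gamma\Xi$. Integrating by parts in $G$ alone,
$$\Tr\big(H\nabla^2\psi(S)\big)=\frac2{\sqrt\tau}\,\E_G\,\nabla\Psi(\sqrt{1-\tau}\,S+\sqrt\tau\,G)[\Xi G].$$
The first term is therefore at most $C\tau^{-1/2}(\E\Tr\Xi\Gamma\Xi)^{1/2}$ in absolute value. Note that
$$\frac1{\mu_i+\mu_l}=\int_0^\infty e^{-t\mu_i}e^{-t\mu_l}\,dt\le\int_0^\infty\frac{dt}{(1+t\mu_i)(1+t\mu_l)} .$$
The summands of $H$ are independent and centered. Hence
$$\E\Tr\Xi\Gamma\Xi=\frac12\sum_{i,l}\frac{\E H_{il}^2}{\mu_i+\mu_l}\le\frac12\sum_n\int_0^\infty\E\langle D_n,\Rc_tD_n\rangle^2dt\le C\Ac .$$
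The last inequality uses \eqref{eq:bdd} and the fact that the integrand decreases in $t$. Integrated over $\tau$, the first term contributes $O(\sqrt\Ac)$.

\emph{Step 4: the second term of \eqref{eq:split}.} Fix $D=D_n$ and put
$$y_j=\Rc_{2^j}D,\qquad v_j=D-y_j,\qquad a_j=v_{j+1}-v_j,\qquad r_j=|v_j|_*/\sqrt\tau .$$
Then $v_j\to0$ as $j\to-\infty$, $v_j\to D$ as $j\to\infty$, and $r_j$ is nondecreasing. By \eqref{eq:bdd},
\begin{equation}\label{eq:vj}
|v_j|_*^2=4^j\langle D,\Gamma\Rc_{2^j}^2D\rangle\le2^j\langle D,y_j\rangle\le C2^j\|y_j\| .
\end{equation}
Let $J=\sup\{j:r_j\le1\}\le\infty$. By \eqref{eq:sup}, we have $\omega\le C\omega(x)$ on the convex hull of $x$, $x+D$ and the points $x+v_j$ with $j\le J$. All derivatives below are evaluated in this hull.

For $j<J$, use the second formula for $\Ec$. Replace $v_{j+1}$ by $v_j$ in the four directions of $\nabla^4\psi$ one at a time, and then in the base point. By \eqref{eq:der} with $k=4$ and $k=5$,
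$$|\Ec(x,v_{j+1})-\Ec(x,v_j)|\le C\omega(x)\|a_j\|r_{j+1}^3 .$$
If $J<\infty$, compare $\Ec(x,D)$ with $\Ec(x,v_J)$ through the first formula. At the base point $x+uD$,
$$\nabla^2\psi[D,D]-\nabla^2\psi[v_J,v_J]=\sum_{j\ge J}\nabla^2\psi[a_j,v_j+v_{j+1}].$$
Moving the base point of $\nabla^2\psi[v_J,v_J]$ to $x+uv_J$ costs at most $C\omega(x)r_J^2\sum_{j\ge J}\|a_j\|$. Since $r_J\le1<r_{j+1}$ for $j\ge J$,
$$|\Ec(x,D)-\Ec(x,v_J)|\le C\omega(x)\sum_{j\ge J}\|a_j\|r_{j+1}.$$
Altogether,
$$|\Ec(x,D)|\le C\omega(x)\sum_j\|a_j\|\min(r_{j+1},r_{j+1}^3).$$
Now $\int_0^\infty\min(q\tau^{-1/2},q^3\tau^{-3/2})\,d\tau=4q^2$ and $\|a_j\|\le\|y_j\|+\|y_{j+1}\|$. With \eqref{eq:vj}, these give
$$\int_0^1|\Ec(x,D)|\,d\tau\le C\omega(x)\sum_j2^j\|y_j\|^2 .$$
Finally, $\omega(S)\le C\omega(S^{(n)})$, where $S^{(n)}$ is the walk with $\zeta_n$ deleted. This walk is independent of $D_n$, and $\E\omega(S^{(n)})\le C$ by Doob's inequality. So the second term contributes $O(\Ac)$ to $\int_0^1|h'|$, and the lemma follows.

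\paragraph{Proof of Lemma \ref{lem:main}}
Put $Z_n=X_n-\bar\theta_n$. Let $\dd_n(\varphi)$ be the value of $\E\varphi(Z_n)$ for the algorithm minus its value for the SDE. We first show that
\begin{equation}\label{eq:W}
|\dd_n(\varphi)|\le C\mathcal W\,[\varphi],\qquad\mathcal W:=\eta(1+\bar\kappa\ell).
\end{equation}

\emph{Step 1: freezing the noise.} By \eqref{eq:stepa},
$$Z_{n+1}=Z_n+\eta\beta_n(Z_n)+\eta\zeta_{n+1}(X_n)+O_{L^k}(\eta^2).$$
Define $\hat Z_0=0$ and $\hat Z_{n+1}=\hat Z_n+\eta\beta_n(\hat Z_n)+\eta\zeta_{n+1}(\bar\theta_n)$. By the BDG and Gronwall inequalities, $\max_n|Z_n|$ and $\max_n|\hat Z_n|$ are $O(\sqrt\eta)$ in every $L^k$.

The terms $\eta(\zeta_{n+1}(X_n)-\zeta_{n+1}(\bar\theta_n))$ are martingale differences of $L^2$ norm $O(\eta^{3/2})$. Their partial sums are therefore $O(\eta)$ in $L^2$, and Gronwall's inequality gives $\|Z_n-\hat Z_n\|_{L^2}\le C\eta$. Hence
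$$|\E\varphi(Z_n)-\E\varphi(\hat Z_n)|\le C\eta[\varphi].$$

\emph{Step 2: removing the linear part of the drift.} Let $A_n=\nabla P_n(0)$ and $\tilde\beta_n(z)=\beta_n(z)-A_nz$. Then $\tilde\beta_n(0)=0$ and, almost everywhere,
\begin{equation}\label{eq:tb}
|\nabla\tilde\beta_n(z)|\le C\min\{1,|z|+\kappa_n\varpi(z)\}\le C\min\{1,(\sqrt\eta+\kappa_n)\varpi(z)\}.
\end{equation}
Let $J_0=I$ and $J_{n+1}=(I+\eta A_n)J_n$. These matrices and their inverses are bounded. The variables $Y_m=\eta^{-1}J_m^{-1}\hat Z_m$ satisfy
$$Y_m=S_m+\sum_{k<m}J_{k+1}^{-1}\tilde\beta_k(\eta J_kY_k),\qquad S_m=\sum_{k\le m}J_k^{-1}\zeta_k(\bar\theta_{k-1}).$$
The increments of $S$ are independent. They are bounded for the algorithm, and Gaussian with the same covariances for the SDE.

Fix $n\ge1$. Consider the solutions $Y,Y'$ of this recursion for two deterministic inputs $y,y'$ in place of $S$, and put
$$\Omega=\big(1+\sqrt\eta\max_{m\le n}(|y_m|+|y'_m|)\big)^2 .$$
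Gronwall's inequality gives $\max|Y_m|\le C\max|y_m|$, and likewise for $Y'$. By \eqref{eq:tb}, the $k$-th terms of the two sums differ by at most
$$C\eta\min\{1,(\sqrt\eta+\kappa_k)\Omega\}\,|Y_k-Y_k'| .$$
So $e_m=|(Y_m-y_m)-(Y_m'-y_m')|$ satisfies
$$e_{m+1}\le(1+C\eta)e_m+C\Omega\,\eta(\sqrt\eta+\kappa_m)|y_m-y'_m| .$$
It follows that $|Y_n-Y_n'|\le C\Omega\|y-y'\|$, for the weights $w_n=1$ and $w_m=\eta(\sqrt\eta+\kappa_m)$, $m<n$.

The functional $\Psi(y)=\varphi(\eta J_nY_n)$ thus satisfies $|\Psi(y)-\Psi(y')|\le C\eta[\varphi]\Omega^2\|y-y'\|$. Since $\sqrt\eta\le\sqrt{T/n}$, Lemma \ref{lem:clt} applies to a multiple of $\Psi$, with $n$ steps and $\kappa\le T\sqrt\eta+\bar\kappa$. As $\sqrt\eta\,\ell$ is bounded, this proves \eqref{eq:W}.

\emph{Step 3: the first two moments.} Use \eqref{eq:stepb} at $x=\bar\theta_n+z$ with $A=\nabla P_n(z)$. The integrand is at most $C|U_t|^2+\kappa_n|U_t|\varpi(z)\varpi(U_t)$. With the covariance estimate of Lemma \ref{lem:step}, we get
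\begin{align*}
\E[Z_{n+1}\mid Z_n=z]&=z+\eta P_n(z)+\eta(\beta_n-P_n)(z)+O\big(\eta^2(\eta+\kappa_n)\varpi(z)\big),\\
\E[Z_{n+1}Z_{n+1}^T\mid Z_n=z]&=zz^T+\eta(A_nzz^T+zz^TA_n^T)+\eta\chi_n(z)+O\big(\eta^2(\eta+\kappa_n)\varpi(z)^2\big),
\end{align*}
where
$$\chi_n(z)=z\tilde\beta_n(z)^T+\tilde\beta_n(z)z^T+\eta\beta_n(z)\beta_n(z)^T+\eta\Sigma(\bar\theta_n+z).$$
By \eqref{eq:tb}, considering $|z|\le1$ and $|z|>1$ separately, the first two terms of $\chi_n$ have gradient at most $C(|z|^2+\kappa_n\varpi(z))$. The last two have gradient at most $C\eta(1+|z|)$. Since $|z|^2\le\eta\varpi(z)$, we obtain $[\chi_n]\le C(\eta+\kappa_n)$.

Take expectations, subtract the identities for the two processes, and apply \eqref{eq:W} to $\beta_n-P_n$ and to $\chi_n$. Then $m_n=|\dd_n(z)|+|\dd_n(zz^T)|$ satisfies
$$m_{n+1}\le(1+C\eta)m_n+C\eta(\eta+\kappa_n)\mathcal W,\qquad m_0=0 .$$
Hence $|\dd_n(Q)|\le Cm_n\le C(\eta+\bar\kappa)\mathcal W$. Applying \eqref{eq:W} to $f(\bar\theta_n+\cdot)-Q$ completes the proof.

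\paragraph{Proof of Theorems \ref{thm:adv} and \ref{thm:general}}
We first localize. By linear growth, $\theta_n$, $\bar\theta_n$ and $\phi_t(\theta_0)$ stay in the ball of radius $\rho=(1+|\theta_0|)e^{MT}$. Multiply $F$ and $f$ by a smooth compactly supported function equal to one on the ball of radius $\rho+2$. The algorithm is unchanged. For small $\eta$, the SDE is unchanged until it leaves the ball of radius $\rho+1$.

For the modified SDE, the BDG and Gronwall inequalities give
$$\Big\|\sup_{t\le T}|\Theta_t-\phi_t(\theta_0)|\Big\|_{L^k}\le C_k\sqrt\eta .$$
So the exit probability is smaller than every power of $\eta$. Since the original SDE has bounded moments, the same is true of the change in $\Err_n(f)$. We may thus assume that $F$ is as in Lemma \ref{lem:step}, and that the bounds on $b^\circ$, $r$ and $f$ are global.

Let $P_n$ and $Q$ be the Taylor polynomials at $z=0$, of degree $\lceil s\rceil-1$, of $b^\circ(\bar\theta_n+z)-b^\circ(\bar\theta_n)$ and $f(\bar\theta_n+z)$. The remainders have gradient at most $C|z|^{s-1}\le C\eta^{(s-1)/2}\varpi(z)$, and $r$ adds $C\eps$ to the first. Lemma \ref{lem:main} with $\kappa_n=C\kappa$ gives Theorem \ref{thm:general}. Theorem \ref{thm:adv} follows from Lemma \ref{lem:field}, because $\eta\ell$ is bounded.

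\paragraph{Proof of Theorem \ref{thm:generic}}
\emph{Step 1: almost every trajectory crosses the kinks transversally.} Piecewise analytic maps are closed under sums and composition. They include the projections onto polytopes and Euclidean balls. There are finitely many mini-batches, so $\mathbf F=(F(\cdot,\xi))_\xi$ is piecewise analytic.

Cover $\R^p$ by countably many open balls, on each of which $\mathbf F$ selects among distinct analytic maps $\mathbf F_1,\dots,\mathbf F_m$. By continuity, the selection is locally constant off the zero set of the nonzero analytic function $\prod_{i<j}|\mathbf F_i-\mathbf F_j|^2$. By the stratification theorem (see \cite[Section 2]{BM}), this zero set is a locally finite disjoint union of analytic submanifolds of dimension less than $p$, the frontier of each lying in those of lower dimension. Near a point of a stratum of dimension $p-1$, the zero set is therefore a hypersurface $\{h=0\}$ with $\nabla h\ne0$, and $\mathbf F$ equals a single $\mathbf F_i$ on each side.

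Call a point \emph{bad} if it lies in a stratum of dimension at most $p-2$, or if it lies in a stratum of dimension $p-1$ and $b\cdot\nabla h=0$ there. The flow is locally Lipschitz in $(t,\theta)$. Hence the initial points whose trajectory meets a bad point of the first kind form a null set.

Let $E$ be a compact set of bad points of the second kind, contained in one chart. For $y\in E$ and $|t|\le a$ with $a$ small, we have $|h(\phi_t(y))|\le Ca^2$. So $\phi_{[-a,0]}(E)$ has measure $O(a^2)$. The set $\phi_{[-T,0]}(E)$ is covered by $\lceil T/a\rceil$ uniformly Lipschitz images of it. Letting $a\to0$ shows that $\phi_{[-T,0]}(E)$ is null. Countably many sets $E$ cover the bad points of the second kind.

Fix $\theta_0$ outside these null sets and outside the zero sets, and write $\vartheta_t=\phi_t(\theta_0)$. Let $\Tc$ be the set of $t\in[0,T]$ such that $\mathbf F$ is not analytic near $\vartheta_t$. This set is closed and omits $0$. Each of its points is a transversal crossing and so is isolated. Thus $\Tc$ is finite.

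For each $t_i\in\Tc$, choose a neighborhood $\mathcal V_i$ of $\vartheta_{t_i}$ and a defining function $h_i$ with $b\cdot\nabla h_i\ge c$ on $\mathcal V_i$. After shrinking $\mathcal V_i$, extend $h_i$ to a smooth compactly supported function. Localize $F$ and $f$ as in the preceding proof.

\emph{Step 2: proof of \eqref{eq:32}.} Put $d_n=\min(1,\operatorname{dist}(n\eta,\Tc))$. If $d_n<\sqrt\eta$, take $P_n=0$ and $\kappa_n=C$.

Otherwise, by transversality and $|\bar\theta_n-\vartheta_{n\eta}|\le C\eta$, the map $\beta_n$ has uniformly bounded derivatives up to order three on $\{|z|\le cd_n\}$. Let $P_n$ be its quadratic Taylor polynomial. On that ball,
$$|\nabla(\beta_n-P_n)(z)|\le C|z|^2\le C\eta\varpi(z).$$
Outside it, the same gradient is at most $C(1+|z|)\le C\eta d_n^{-2}\varpi(z)$.

We can therefore take $\kappa_n=C\min(1,\eta/d_n^2)$ for all $n$, which gives $\bar\kappa\le C\sqrt\eta$. The quadratic Taylor polynomial $Q$ of $f(\bar\theta_n+\cdot)$ satisfies $[f(\bar\theta_n+\cdot)-Q]\le C\eta$. Lemma \ref{lem:main} now yields \eqref{eq:32}.

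\emph{Step 3: a common expansion.} By \eqref{eq:W} and Step 2, the remainder $f(\bar\theta_n+\cdot)-Q$ contributes $O(\eta^2)$ to the error. It suffices to prove \eqref{eq:2} for the monomials of degree at most two, and hence, after a cutoff, for smooth compactly supported $f$. Fix $\tau=n\eta$ with $\operatorname{dist}(\tau,\Tc)\ge\gamma$. Constants may now depend on $\gamma$, but not on $\tau$.

Choose $a\in(0,\gamma/3)$ so that the intervals $[t_i-2a,t_i+2a]$ are disjoint subsets of $(0,\infty)$ on which $\vartheta_t\in\mathcal V_i$. Choose a tube around $\{(t,\vartheta_t):0\le t\le\tau\}$ with two properties:
\begin{itemize}
\item over the $i$-th interval, it lies in $\mathcal V_i$ and meets $\{h_i=0\}$ only when $|t-t_i|<a/2$;
\item over the remaining times, its closure lies where $\mathbf F$ is analytic.
\end{itemize}
Put $\mathcal L=\partial_t+b\cdot\nabla$ and
\begin{gather*}
u(t,x)=f(\phi_{\tau-t}(x)),\qquad q=\tfrac12\nabla_{t,x}^2u\,[(1,b),(1,b)]+\tfrac12\Tr(\Sigma\nabla_x^2u),\\
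v(t,x)=\int_t^\tau q(t',\phi_{t'-t}(x))\,dt' .
\end{gather*}
A trajectory started in a sufficiently thin subtube is a concatenation of analytic flows. By transversality and the implicit function theorem, its switching times depend smoothly on the starting point. They also stay away from $\tau$, so the list of flows changes only when the starting point crosses some $\{h_i=0\}$.

In the subtube, $u$ and $v$ are therefore continuous. On each side of the hypersurfaces they are restrictions of smooth functions, with derivatives bounded uniformly in $\tau$. They satisfy $\mathcal Lu=0$ and $\mathcal Lv=-q$. The time derivative and the tangential derivatives of $u$ agree across a hypersurface. Since $b$ is continuous and transversal, the equation $\mathcal Lu=0$ forces the normal derivatives to agree too. Thus $u$ is $C^1$ with Lipschitz gradient, and $v$ is Lipschitz. On the hypersurfaces themselves we use the derivatives from one fixed side.

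Stop $X_k$ when $|X_k-\vartheta_{k\eta}|$ first exceeds half the radius of the subtube, and set $v=0$ outside the subtube. Stopping has probability smaller than every power of $\eta$. So does, conditionally on the past, a single step longer than a quarter of the radius. Before stopping, put
$$\pi_k=\big(1+|h_i(X_k)|/\eta\big)^{-2}\quad\text{if }|k\eta-t_i|\le a ,$$
and put $\pi_k=0$ in all other cases.

A segment from $X_k$ with displacement $U$ can meet $\{h_i=0\}$ only if $C|U|\ge|h_i(X_k)|$. Suppose that $U$ is $O(\eta)$ in every conditional $L^m$. Then, for $|k\eta-t_i|\le a$, Markov's inequality gives
$$\E\big[|U|^j\,1_{\{C|U|\ge|h_i(X_k)|\}}\,\big|\,X_k\big]\le C\eta^j\pi_k,\qquad j=0,1,2 .$$
Apply this to $U_t$ in \eqref{eq:stepb}, with $A=\nabla b(X_k)$. Together with \eqref{eq:stepa}, it shows that the increment $D$ has conditional moments
$$\E D=\eta b+O(\eta^3+\eta^2\pi_k),\qquad\E DD^T=\eta^2(bb^T+\Sigma)+O(\eta^3).$$

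Expand $u$ to second order and $v$ to first order along the space-time increment $\tilde D=(\eta,D)$. The remainders are $O(|\tilde D|^3)$ and $O(|\tilde D|^2)$ if the segment misses the hypersurface. They are $O(|\tilde D|^2)$ and $O(|\tilde D|)$ otherwise. Hence the conditional mean increment of $(u+\eta v)(k\eta,X_k)$ is
$$\eta\mathcal Lu+\eta^2(q+\mathcal Lv)+O(\eta^3+\eta^2\pi_k)=O(\eta^3+\eta^2\pi_k).$$
Summing over $k<n$, we find that both processes satisfy
\begin{equation}\label{eq:exp}
\E f(X_n)=u(0,\theta_0)+\eta v(0,\theta_0)+O\Big(\eta^2+\eta^2\,\E\sum_{k<n}\pi_k\Big).
\end{equation}

\emph{Step 4: the number of steps near a kink.} Before stopping, and for $|k\eta-t_i|\le a$, the increments of $h_i(X_k)/\eta$ have conditional mean at least $c/2$ and bounded conditional moments. For $A\ge1$, the function $V(y)=\arctan(y/A)$ satisfies
$$|V''(y+y')|\le2A^{-1}(1+y'^2)V'(y).$$
Fix $A$ large. By Taylor's formula, the conditional mean increment of $V(h_i(X_k)/\eta)$ is then at least $\frac c4V'(h_i(X_k)/\eta)\ge c'\pi_k$. Since $V$ is bounded and $\Tc$ is finite, summation gives $\E\sum_k\pi_k\le C$. Subtracting the two instances of \eqref{eq:exp} proves \eqref{eq:2}.

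\paragraph{Proof of Theorem \ref{thm:lower}}
Let $\zeta_1,\zeta_2,\dots$ be independent and uniform on the list $(2,-1,-1)$. Their first three moments are $0,2,2$. For $L=\theta x$ the ascent direction is constantly $\theta$, so $\delta_K=\Pi_\Delta(\eps\theta)$.

\emph{Parts 1 and 2.} In both cases $y_n=\theta_n^\pm/\sqrt\eta$ has the law of the solution of
$$y_{n+1}=y_n+\eta\eps\psi(y_n)\pm\sqrt\eta\,\zeta_{n+1},\qquad y_0=0 .$$
In Part 1, $\psi=-\Pi_{[-1,1]}$. In Part 2, $\psi=-\sin$ and $\eps$ stands for $\eps_0\eta^{(s-1)/2}$; here $b=-\eps_0\eta^{s/2}\sin(\theta/\sqrt\eta)$, which is bounded in $\Lambda^s$. In either case,
\begin{equation}\label{eq:mean}
\E\theta_N^\pm=\eps\sqrt\eta\cdot\eta\sum_{n<N}\E\psi(y_n).
\end{equation}

Let $\mathcal P_t=e^{t\partial_y^2}$ be the heat semigroup, and consider
$$w(t)=\mathcal P_t\psi+\eps\int_0^t\mathcal P_{t-t'}\big(\psi\,w_y(t')\big)dt' .$$
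We have $\|\partial_y\mathcal P_th\|_\infty\le Ct^{-1/2}\|h\|_\infty$, and $\psi$ is bounded and Lipschitz. So, for small $\eps$, the right side is a contraction in the norm
$$\sup_{t\le1}\big(\|w\|_\infty+\|w_y\|_\infty+\sqrt t\,\|w_{yy}\|_\infty\big).$$
Its fixed point satisfies $w_t=w_{yy}+\eps\psi w_y=O(t^{-1/2})$ and $w_y=\mathcal P_t\psi'+O(\eps)$. The function $v(t,y)=\int_0^tw(t',y)\,dt'$ satisfies
$$v_{yy}=w-\psi-\eps\psi v_y .$$
Hence $v_{yy}$ is Lipschitz in $y$, and $v_{yyy}=\mathcal P_t\psi'-\psi'+O(\eps)$ almost everywhere.

Write $t=1-n\eta$ and $D=y_{n+1}-y_n$. The bounds on $w$ give
\begin{gather*}
v(t-\eta,y_{n+1})=v(t,y_{n+1})-\eta w(t,y_{n+1})+O(\eta^2t^{-1/2}),\\
\E[w(t,y_{n+1})\mid y_n]=w(t,y_n)+O(\eta t^{-1/2}).
\end{gather*}
Taylor's formula in $y$ then yields
$$\E\big[v(t-\eta,y_{n+1})-v(t,y_n)\big]=-\eta\E\psi(y_n)+\E\rho_n+O(\eta^2t^{-1/2}),$$
where $\rho_n=\frac12D^3\int_0^1(1-u)^2v_{yyy}(t,y_n+uD)\,du$. Summing over $n$,
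$$\eta\sum_{n<N}\E\psi(y_n)=v(1,0)+\sum_{n<N}\E\rho_n+O(\eta).$$
The term $v(1,0)$ does not depend on the sign.

Now let $(\eps,\eta)\to(0,0)$ in any manner. We have $D^3=\pm\eta^{3/2}\zeta_{n+1}^3+O(\eta^2)$, and $y_n$ is within $\eps$ of the random walk $\pm\sqrt\eta\sum_{k\le n}\zeta_k$. Also, $\psi'$ is bounded and has finitely many discontinuities. By the central limit theorem and bounded convergence,
$$\eta^{-1/2}\sum_{n<N}\E\rho_n\longrightarrow\pm\frac I3,\qquad I=\int_0^1\big(\mathcal P_1\psi'(0)-\mathcal P_t\psi'(0)\big)dt .$$
The function $\mathcal P_t\psi'(0)$ equals $-\P(\sqrt2|W_t|<1)$ in Part 1 and $-e^{-t}$ in Part 2. Both are strictly increasing, so $I>0$. By \eqref{eq:mean},
$$\E\theta_N^+-\E\theta_N^-=\eps\eta\big(\tfrac23I+o(1)\big),$$
which proves both parts for $\eps_0$ small enough.

\emph{Part 3.} Put $z_n=\theta_n^\pm+1$. Then $|z_{n+1}-z_n|\le3\eta$ and $z_n=S_n-A_n$, where
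$$S_n=-(N-n)\eta\pm\eta\sum_{k\le n}\zeta_k,\qquad A_n=\eta\sum_{k<n}\min\{(z_k)_+,2\}.$$
In particular, $\E\theta_N^\pm=-1-\E A_N$. Since $z_n\le S_n$, Hoeffding's inequality gives
\begin{equation}\label{eq:hoef}
\P(z_n\ge y-3\eta)\le C\exp\big(-c(y+(N-n)\eta)^2/\eta\big),\qquad y\ge0 .
\end{equation}
Therefore $\|A_N\|_{L^2}\le C\eta$, and the cap at $2$ has an exponentially small effect.

The second-order Taylor expansion of $\frac12z_+^2$ over one step is exact unless $|z_n|\le3\eta$. Summing these expansions over $n<N$,
\begin{align*}
\tfrac12\E(z_N)_+^2={}&\E A_N-\eta\sum_n\E(z_n)_+^2+\tfrac32\eta^2\sum_n\P(z_n>0)\\
&+O\Big(\eta^2+\eta^2\sum_n\P(|z_n|\le3\eta)\Big).
\end{align*}
On the other hand, $z_N=S_N-A_N$ gives
$$\tfrac12\E(z_N)_+^2=\tfrac12\E(S_N)_+^2-\eta\sum_n\E\big[(S_N)_+(z_n)_+\big]+O(\eta^2).$$
If $(N-n)\sqrt\eta\to u$, then for both signs $(z_n,S_N)/\sqrt\eta$ converges in law to $(Y-u,Y)$, where $Y\sim\mathcal N(0,2t_1)$. We apply dominated convergence in $u$, justified by \eqref{eq:hoef}. The error terms above are $o(\eta^{3/2})$. Each of the three other terms containing a sum, divided by $\eta^{3/2}$, has a limit that does not depend on the sign.

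Put $Y_N=N^{-1/2}\sum_{k\le N}\zeta_k$, so that $S_N=\pm\sqrt{t_1\eta}\,Y_N$. Subtracting the formulas for the two signs,
$$\E\theta_N^+-\E\theta_N^-=-\tfrac12t_1\eta\,\E\big[Y_N|Y_N|\big]+o(\eta^{3/2}).$$
The identity $y|y|=\frac4\pi\int_0^\infty(ty-\sin ty)\,t^{-3}dt$ gives
$$\E\big[Y_N|Y_N|\big]=-\frac4\pi\int_0^\infty\E\sin(tY_N)\,\frac{dt}{t^3}.$$
Expanding the logarithm of the characteristic function of $\zeta_1$ shows that $\sqrt N\,\E\sin(tY_N)\to-\frac13t^3e^{-t^2}$. It also shows that this quantity is at most $Ct^3e^{-t^2/2}$ in absolute value for $t\le c\sqrt N$. The range $t>c\sqrt N$ contributes $O(1/N)$ to the integral. Hence $\sqrt N\,\E[Y_N|Y_N|]\to2/(3\sqrt\pi)$. Substituting $N=t_1/\eta$ proves Part 3.

\end{document}
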